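\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}_\alpha}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Overprediction in Federated Signal Analytics:\\
Algorithms and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server must output a curve that lies above the average of $D$ client signals at all
times, except with probability $\delta\le1/100$. The signals have Fourier coefficients
bounded by $|k|^{-\alpha}$. In expectation, each client takes $n$ noiseless samples, at
times of its choice, and sends $B$ bits. For every $\alpha>1$ other than $3/2$ and $2$,
and for $B$ and $n$ above a constant, we determine the minimax error up to constant
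factors. With $K=\min\{B,n\}$ and $\rho(x)=\min\{1,\ln(x/\delta)/D\}$, it is
\[
K^{-(\alpha-1/2)}\sqrt{\rho(K)}+n^{-(\alpha-1)}\big(\rho(D)+\rho(1)^{\alpha-1}\big)
\]
in every $\mathcal L_q$ norm, $1\le q\le\infty$. The lower bound holds for all
$\alpha>1$, and for all interactive, randomized and adaptively sampling protocols. One
round of communication attains it for $q\le2$, and two rounds attain it for all $q$.
Under the same assumptions we also determine the optimal one-round error, which can be
polynomially larger when $q>2$. Sending a sure envelope of each client's signal cannot
improve on the single-client rate, whereas a small failure probability can reduce the
error by a factor close to $D$.
\end{abstract}

\section{Introduction}

A utility that schedules generation for many households can accept a demand estimate
that is too high, but not one that is too low. The meters that observe the demand take
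few readings and have a slow uplink. Anavangot~\cite{An24}, extending work with
Kumar~\cite{AK20}, formulated this task as overpredictive signal analytics. In that
scheme each client sends a low-degree trigonometric polynomial lying above its own
signal, and the server adds the polynomials. The stated aim was to quantify how the
error depends on communication and on sampling.

The analysis in \cite{An24} concerns that particular scheme. It leaves open the
underlying question: \textit{what is the smallest overprediction that any protocol can
achieve with given numbers of bits, samples and clients?} The answer is not that of an
ordinary estimation problem. Safety margins add up across clients, while unbiased errors
cancel. Moreover, a short pulse that falls between samples hardly affects an
$\mathcal L_1$ estimate, but it forces an overpredicting server to raise its curve
wherever the pulse might be.

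We answer the question, up to constant factors, for the Fourier-decay signal model of
\cite{An24}. Budgets are counted in expectation, and clients choose their sampling
times. The decay exponent $\alpha$ may be any number above $1$ except $3/2$ and $2$.
This includes the whole range $\alpha>2$ of the differentiability condition in
\cite[Fact~1]{An24}. The contributions are as follows.
\begin{itemize}
\item We find the minimax error jointly in bits, samples, clients and failure
probability, including all logarithmic factors (Theorem~\ref{th:main}). The lower bound
places no restriction on interaction.
\item We give a one-round algorithm that is order optimal in $\mathcal L_1$ and
$\mathcal L_2$. The clients send unbiased reports, and the server computes a single
time-varying margin for the aggregate.
\item We find the optimal one-round error in every $\mathcal L_q$
(Theorem~\ref{th:one}). Feedback from the server cannot improve the order for $q\le2$.
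For $q>2$, one round of feedback gives the whole possible gain.
\item We show that sure local envelopes, and likewise a common sampling grid, impose an
error floor that does not fall with $D$ (Corollary~\ref{cor:local}). We also improve the
exponent in the error bound of \cite{An24} for the cumulative distribution function
(CDF), under the same bounded-density assumption (Corollary~\ref{cor:cdf}).
\end{itemize}

\subsection{Prior Literature}

Envelope approximation in the Fourier basis was studied by Kumar~\cite{Ku17} for one
signal, and in \cite{AK20,An24} for many clients. Cs\'aji and Horv\'ath~\cite{CH26}
construct confidence envelopes for one band-limited function from random samples. We
know of no earlier lower bound for overprediction of an aggregate that applies to
general protocols.

Unbiased rounding and variable-length coding are standard in distributed mean
estimation~\cite{Su17,Al17}. Huang et al.~\cite{Hu11} report small entries with
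probability proportional to their square, and our quantizer uses this idea. Square-root
gains from randomization in distributed counting, with lower bounds, appear in
\cite{HYZ12,WZ12}. Information-theoretic lower bounds for interactive mean estimation
are given in \cite{GMN14,ACST20}, where the $\ell_\infty$ bounds of \cite{ACST20} leave
a logarithmic gap. Distributed nonparametric estimation is treated in
\cite{ZL18,SZ18,CW21}. In these statistical models the clients observe noisy versions of
one object. Here they hold arbitrary, different signals.

Averaging functions from point samples is a form of parametric integration. We use the
multilevel sampling method of Heinrich and Sindambiwe~\cite{HS99}. Heinrich treated
Sobolev classes and discovered gains from adaptivity~\cite{He23,He24}, and our second
round follows his pattern of estimating local norms and then reallocating samples.
Kunsch and Rudolf~\cite{KR19} found the optimal dependence on the confidence level for a
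single integral. These works bound two-sided errors and have no bit budget.

Three further ideas are borrowed. The bit rate for one signal reflects the entropy bounds
of Birman and Solomyak~\cite{BS67}. Our margin is a form of empirical Bernstein
bound~\cite{MP09}. The pigeonhole step in Appendix~\ref{app:lower} comes from the
partial colouring method~\cite{Sp85}.

\section{Distributed Signal Model and Background Concepts}

\subsection{Signal Model}

Fix $\alpha>1$ and write
\[
\sigma=\alpha-1,\qquad s=\alpha-\tfrac12 .
\]
Let $\F$ be the set of real signals
$f(t)=\sum_{\nu\in\mathbb Z}a[\nu]e^{2\pi\mathrm i\nu t}$, $t\in[0,1)$, with
$|a[\nu]|\le\max\{1,|\nu|\}^{-\alpha}$. Client $i\in\{1,\dots,D\}$ holds $f_i\in\F$.
The target is $\bar f=D^{-1}\sum_if_i$, and a bar always denotes an average over clients.

The symbols $c$, $C$, $\lesssim$ and $\asymp$ involve constants that depend only on
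$\alpha$, and also on $q$ where stated. For $x\in\mathbb R^N$ we write $\|x\|$ for the
Euclidean norm and $|x|_q=(N^{-1}\sum_k|x_k|^q)^{1/q}$, with $|x|_\infty=\max_k|x_k|$.

\subsection{Signal Representation}

Put $r=\lceil\alpha\rceil$ and $N_l=r2^l$. On each half-open dyadic interval of length
$2^{-l}$, let $P_lf$ be the polynomial of degree less than $r$ that interpolates $f$ at
the $r$ points $k/N_l$ in the interval. Set $P_{-1}f=0$. Then
\[
P_lf-P_{l-1}f=\sum_{k=0}^{N_l-1}c_{l,k}(f)\,\varphi_{l,k},\qquad
c_{l,k}(f)=(f-P_{l-1}f)(k/N_l),
\]
where the $\varphi_{l,k}$ are the piecewise Lagrange polynomials. They are uniformly
bounded, and each is supported on one dyadic interval of level $l$. Hence
\begin{equation}\label{eq:synth}
\Big\|\sum_k|x_k|\,|\varphi_{l,k}|\Big\|_q\le C|x|_q .
\end{equation}
Each coefficient can be computed from at most $r+1$ neighbouring samples.

\begin{lemma}\label{lem:rep}
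There are constants $C_0,C_1$ such that every $f\in\F$ satisfies
\[
\|c_l(f)\|\le A_l:=C_02^{-\sigma l},\qquad \|f-P_lf\|_\infty\le C_1A_l\qquad(l\ge0).
\]
\end{lemma}
The proof is in Appendix~\ref{app:tools}.

\subsection{Problem Formulation}

A \emph{protocol} uses public coins, private coins and a public board. A client may
evaluate its own signal at any time $t$, chosen using its coins, its earlier samples and
the board. The board and the public coins determine who writes the next bit and when the
protocol stops. The server then outputs a function $\hat f$ determined by the board and
the public coins. Replies from the server are functions of the same data, so they are
free. All maps are assumed measurable.

A protocol is \emph{admissible} if, for every input in $\F^D$,
\begin{enumerate}
\item the expected total number of bits is at most $DB$;
\item the expected total number of samples is at most $Dn$;
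\item $\Prob\big(\hat f(t)\ge\bar f(t)\text{ for all }t\big)\ge1-\delta$.
\end{enumerate}
Here $B,n,D$ are positive integers and $0\le\delta\le1/100$. The minimax error is
\[
R_q=\inf_{\text{admissible}}\ \sup_{f_1,\dots,f_D\in\F}\E\|\hat f-\bar f\|_q .
\]
A protocol has \emph{one round} if each client sends a single prefix-free message, and
its samples and message depend only on its own signal and the coins. The infimum over
such protocols is $R_q^{\rm one}$.

Let $K=\min\{B,n\}$ and $\rho(x)=\min\{1,\ln(x/\delta)/D\}$, with $\rho\equiv1$ when
$\delta=0$. The rate that governs the problem is
\begin{equation}\label{eq:Psi}
\Psi=K^{-s}\sqrt{\rho(K)}+n^{-\sigma}\rho(D)+n^{-\sigma}\rho(1)^{\sigma}.
\end{equation}

\section{Algorithms for the Aggregate Envelope}\label{sec:alg}

Assume $\alpha\notin\{3/2,2\}$. It is enough to use $O(K)$ bits and $O(n)$ samples per
client when $K=2^{l_0}\le n=2^{l_1}$. Indeed, dividing $K$ and $n$ by a constant and
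rounding down to powers of two increases $\Psi$ by at most a constant factor.

Let $\gamma\in(0,\sigma/2]$ be a sufficiently small constant depending on $\alpha$. Put
\[
J=\lfloor\log_2(1/\rho(1))\rfloor,\qquad L=l_1+J,\qquad
\epsilon_l=\Psi\,2^{-\gamma|l-l_0|},\qquad \tau_l=\epsilon_l/\sqrt{\rho(K)} .
\]
Levels $l\le l_1$ are read completely, and we set $p_l=1$ for them. The \emph{sampled
levels} are $l=l_1+j$ with $1\le j\le J$. For these we set
\[
p_l=2^{-j}\omega_j,\qquad \omega_j=2^{-\gamma\min\{j,J-j\}} .
\]

\subsection{Algorithm at the Clients}

Independently for each $l\le L$ and each $k$, a client performs the following steps.
\begin{enumerate}
\item With probability $p_l$, it computes $c=c_{l,k}(f_i)$. If it does so and
$|c|\ge\epsilon_l$, it sets $y=c/p_l$. Otherwise $y=0$.
\item If $y\ne0$, it puts $\kappa=\lceil\tau_l/|y|\rceil$ and rounds $y$ at random to one
of the two adjacent multiples of $\kappa\tau_l$, without bias. The result is $Q$. If
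$y=0$, then $Q=0$.
\end{enumerate}
The client lists the entries with $Q\neq0$ in lexicographic order of $(l,k)$. For each it
sends the gap from the preceding listed position, the integer $Q/\tau_l$, and a flag
saying whether $|y|\ge\tau_l$. Integers are written in the Elias gamma code, and a
continuation bit indicates whether another entry follows.

\subsection{Aggregation at the Server}

For each $(l,k)$ the server computes
\[
\hat c_{l,k}=\frac1D\sum_iQ_{i,l,k},\qquad
\zeta_{l,k}=\frac1D\sum_iQ_{i,l,k}^2\one\{|y_{i,l,k}|\ge\tau_l\}.
\]
At a sampled level define
\[
M_l=\frac{A_l}{p_l},\quad W_l=\frac{A_l^2}{p_l},\quad
\lambda_l=\ln\frac{100}{\delta}+\min\{j,J-j\},\quad
\Lambda_l=\lambda_l+\ln\Big(1+\frac{DW_l}{M_l^2}\Big),
\]
and the confidence radius
\begin{equation}\label{eq:chi}
\chi_l(v)=\sqrt{\frac{v\,\big(\lambda_l+\ln(1+W_l/v)\big)}{D}}+\frac{M_l\Lambda_l}{D}.
\end{equation}
Put $\chi_l=0$ for $l\le l_1$. With a large constant $C_2$, the margins and the output are
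\begin{align}
w_{l,k}&=C_2\big[(1+|l-l_0|)\epsilon_l+\chi_l(\tau_l^2+\zeta_{l,k})\big],\label{eq:margin}\\
\hat f&=\sum_{l\le L}\sum_k\big(\hat c_{l,k}\varphi_{l,k}+w_{l,k}|\varphi_{l,k}|\big)
+C_1A_L .\label{eq:out}
\end{align}
The logarithm in \eqref{eq:chi} divides the failure probability among locations in
proportion to their variance. This is why different logarithms appear in the different
terms of the rate.

\subsection{One Round of Feedback}

In the two-round version the server broadcasts $\zeta$. The clients then repeat the
sampled levels with fresh coins, using
\[
p_{l,k}=\min\{1,\ p_l(1+\zeta_{l,k}/\tau_l^2)\}
\]
in place of $p_l$ in step~1. The server recomputes $\hat c_{l,k}$ at these levels from
the new messages. It outputs \eqref{eq:out}, with $\zeta_{l,k}$ replaced by $0$ in
\eqref{eq:margin}.

\section{Performance Bounds on Optimal Overprediction}

\subsection{The Tradeoff for General Protocols}

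\begin{theorem}\label{th:main}
Let $\alpha>1$, $D\ge1$, $0\le\delta\le1/100$ and $1\le q\le\infty$.
\begin{enumerate}
\item[(i)] For all $B,n\ge1$ we have $R_q\ge c\Psi$.
\item[(ii)] If $\alpha\notin\{3/2,2\}$ and $B,n\ge B_0$, then $R_q\le C\Psi$. This is
achieved in one round for $q\le2$, and in at most two rounds for all $q$. Only private
coins are used, and each client separately meets the expected budgets $B$ and $n$.
\end{enumerate}
The constants $c$, $C$ and $B_0$ depend only on $\alpha$.
\end{theorem}
Part (ii) is proved in Appendix~\ref{app:upper}, and part (i) in
Appendix~\ref{app:lower}.

Each term of \eqref{eq:Psi} has its own cause. The first comes from detail that is spread
over the whole interval and is not fully communicated. The second comes from pulses of
width about $1/n$, each shared by a small group of clients, all of whom miss it. The
third comes from one much narrower pulse that is missed by every client.

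\subsection{Effect of Feedback}

\begin{theorem}\label{th:one}
Let $\alpha>1$, $\alpha\notin\{3/2,2\}$, $B,n\ge B_0$, $D\ge1$, $0\le\delta\le1/100$ and
$1\le q\le\infty$. With constants depending only on $\alpha$ and $q$,
\[
R_q^{\rm one}\asymp\Psi+n^{-\sigma-1/q}\sqrt{\rho(1)} .
\]
The lower bound holds for all $\alpha>1$ and all $B,n\ge1$.
\end{theorem}
The proof is also in Appendices~\ref{app:upper} and~\ref{app:lower}. For $q\le2$ the
additional term is at most $\Psi$.

\medskip\noindent\textit{Remark.} For $\alpha\in\{3/2,2\}$ we do not obtain the exact
order. The class $\F$ is contained in $\mathcal F_{\alpha-\varepsilon}$, so in these two
cases the upper bounds hold with an extra factor $(nD)^\varepsilon$, for every small
$\varepsilon>0$. The constants, including $B_0$, then depend on $\varepsilon$.

\subsection{Local Envelopes and Common Sampling Grids}

\begin{corollary}\label{cor:local}
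Let $\alpha>1$, $0\le\delta\le1/100$ and $1\le q\le\infty$.
\begin{enumerate}
\item[(i)] If $\delta\le e^{-D}$, then $R_q\gtrsim B^{-s}+n^{-\sigma}$. This order is
attained under the assumptions of Theorem~\ref{th:main}(ii). In particular, the lower
bound applies, for every $D$, to any scheme that averages sure envelopes of the
individual signals.
\item[(ii)] An admissible protocol in which all clients sample on one fixed set of $n$
times has worst-case error at least $cn^{-\sigma}$, whatever $B$ and $D$ are.
\end{enumerate}
\end{corollary}
Part (i) is Theorem~\ref{th:main} with $\rho\equiv1$. Part (ii) is proved in
Appendix~\ref{app:reduce}.

\subsection{CDF of the Aggregate}

Let $F_g(x)$ be the measure of $\{t\in[0,1):g(t)\le x\}$.

\begin{corollary}\label{cor:cdf}
Under the assumptions of Theorem~\ref{th:main}(ii), the two-round algorithm satisfies
$F_{\hat f}\le F_{\bar f}$ with probability at least $1-\delta$. The expected
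$1$-Wasserstein distance between the two CDFs is $O(\Psi)$. If $F_{\bar f}$ has a density
bounded by $p_{\max}$, then
\[
\E\sup_x|F_{\bar f}(x)-F_{\hat f}(x)|\le C\,p_{\max}\Psi .
\]
\end{corollary}
\begin{proof}
The first claim follows from $\hat f\ge\bar f$. Coupling the two distributions through
$t$ bounds the Wasserstein distance by $\|\hat f-\bar f\|_1$. Finally, with
$\Delta=\|\hat f-\bar f\|_\infty$, we have
$F_{\bar f}(x-\Delta)\le F_{\hat f}(x)\le F_{\bar f}(x+\Delta)$.
\end{proof}
For one client and unrestricted sampling, the bound decays with exponent $(2\alpha-1)/2$
in the number of bits. The bound in \cite[Theorem~2]{An24} has exponent $(2\alpha-1)/3$
in the number of real coefficients. We do not claim that Corollary~\ref{cor:cdf} is
optimal when only the CDF is wanted.

\section{Discussion}

Take $\alpha>2$, $\delta=1/100$ and $B=n$. For $D\ge\max\{2,\ln n\}$,
Theorem~\ref{th:main} reads
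\[
R_q\asymp n^{-(\alpha-1/2)}\sqrt{\frac{\ln n}{D}}+n^{-(\alpha-1)}\,\frac{\ln D}{D}.
\]
The error thus falls almost like $1/D$ until $D$ is of order $n\ln n$, and like
$1/\sqrt D$ afterwards. Bits and samples are not interchangeable. Bits beyond $n$ never
improve the order, while samples beyond $B$ can, because they expose pulses.
Table~\ref{tab} compares the designs when $B=n=D$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\hline
Design & $\mathcal L_1$ or $\mathcal L_2$ error & $\mathcal L_\infty$ error\\
\hline
Sure local envelopes, or a common grid & $\gtrsim n^{-\alpha+1}$ & $\gtrsim n^{-\alpha+1}$\\
Best one-round protocol & $\asymp n^{-\alpha}\ln n$ & $\asymp n^{-\alpha+1/2}$\\
Best protocol (two rounds suffice) & $\asymp n^{-\alpha}\ln n$ & $\asymp n^{-\alpha}\ln n$\\
\hline
\end{tabular}
\caption{Errors for $\alpha>2$, $\delta=1/100$ and $B=n=D$ large.}\label{tab}
\end{table}

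\section{Conclusions}

For Fourier-decay classes with $\alpha>1$ and $\alpha\ne3/2,2$, we have determined the
order of the optimal overprediction error in terms of expected bits, expected samples,
clients and reliability, both with and without feedback. The gains over local envelopes
come from randomizing the sampling times and from adding the margin once, at the server.
The exact order at the two excluded exponents remains open, as does the effect of
imposing the budgets on every run.

\appendix

\section{Representation, Quantization and Confidence Radii}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Level $0$ is covered by $\|f\|_\infty\le C$. Let $l\ge1$ and $h=2^{1-l}$. Write
$k=2ru+m$ with $0\le m<2r$ and $0\le u<1/h$. Then
\[
c_{l,k}(f)=\sum_\nu a[\nu]\,\mu_m(\nu h)\,e^{2\pi\mathrm i\nu uh},
\]
where $\mu_m(\xi)$ is the error, at $t=m/(2r)$, of interpolating $e^{2\pi\mathrm i\xi t}$
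at $t=0,1/r,\dots,(r-1)/r$. Interpolation reproduces polynomials of degree less than $r$,
so $|\mu_m(\xi)|\le C\min\{1,|\xi|^r\}$. Since $r\ge\alpha$,
\[
|a[\nu]\mu_m(\nu h)|\le Ch^\alpha\min\{1,|\nu h|^{-\alpha}\}.
\]
The sum of these terms over a residue class of $\nu$ modulo $1/h$ is at most $Ch^\alpha$.
The discrete Parseval identity gives $\sum_u|c_{l,2ru+m}|^2\le Ch^{-2}h^{2\alpha}$.
Summing over $m$ proves the first claim. By continuity $P_lf\to f$ uniformly, so the
second claim follows from \eqref{eq:synth}.
\end{proof}

Let $H(z)=\ln(1+z)+z\ln(1+1/z)$, with $H(0)=0$. This function is increasing and concave.

\begin{lemma}\label{lem:Q}
Let $0<\rho\le1$ and $\tau=\epsilon/\sqrt\rho$, and suppose $y=0$ or $|y|\ge\epsilon$.
The quantizer of Section~\ref{sec:alg} satisfies
\begin{gather*}
\E Q=y,\qquad \operatorname{Var}Q\le2\tau^2,\qquad |Q-y|\le2\epsilon/\rho,\\
\Prob(Q\ne0)\le y^2/\tau^2,\qquad \E\ln(1+|Q|/\tau)\le2H(y^2/\tau^2).
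\end{gather*}
If $|y|\ge\tau$, then also $|y|/2\le|Q|\le2|y|$.
\end{lemma}
\begin{proof}
Put $z=y^2/\tau^2$. If $z\ge1$, the rounding step is $\tau$. The claims are then
immediate, using $\ln(2+\sqrt z)\le2\ln(1+z)$. If $0<z<1$, then
$\tau/|y|\le\kappa\le2\tau/|y|$, and $|Q|$ is either $0$ or $\kappa\tau$. The second
value has probability $|y|/(\kappa\tau)\le z$. Therefore
$\E Q^2=|y|\kappa\tau\le2\tau^2$ and $\kappa\tau\le2\tau^2/\epsilon=2\epsilon/\rho$. Also
$z\ln(1+\kappa)\le z\ln(1+2/z)\le2H(z)$.
\end{proof}

We use three standard inequalities~\cite{BLM13}. Let $S$ be a sum of independent centred
variables of modulus at most $\beta$, with total variance at most $V$. The Bernstein and
Bennett inequalities give, for $t>0$,
\[
\Prob\big(|S|>\sqrt{2Vt}+\beta t\big)\le2e^{-t},\qquad
\Prob(|S|\ge\beta t)\le2\Big(\frac{eV}{\beta^2t}\Big)^t .
\]
A sum of independent $[0,1]$-valued variables with mean $\mu$ is below $\mu/2$ with
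probability at most $e^{-\mu/8}$ (Chernoff).

For $M,W>0$ and $\lambda\ge1$, put $\Lambda=\lambda+\ln(1+DW/M^2)$ and
\[
\phi(v)=v\big(\lambda+\ln(1+W/v)\big),\qquad \chi(v)=\sqrt{\phi(v)/D}+M\Lambda/D .
\]
Both functions are nonnegative, increasing and concave. In particular $\chi$ is
subadditive, and $\chi(xv)\le x\chi(v)$ for $x\ge1$. Treating $v\ge M^2/D$ and $v<M^2/D$
separately gives
\begin{equation}\label{eq:chicap}
\chi(v)\le\sqrt{v\Lambda/D}+2M\Lambda/D,\qquad\text{so}\qquad
\chi(M^2\Lambda/D)\le3M\Lambda/D\le3\chi(0).
\end{equation}

\begin{lemma}\label{lem:conf}
Let $Y_1,\dots,Y_D\in\mathbb R^N$ be independent with $|Y_{ik}|\le M$. Let
$v_k\ge D^{-1}\sum_i\operatorname{Var}Y_{ik}$ be numbers with $\sum_kv_k\le W$, and let
$x\ge1$.
\begin{enumerate}
\item[(i)] With probability at least $1-4e^{-x\lambda}$, all $k$ satisfy
$|\bar Y_k-\E\bar Y_k|\le6x\chi(v_k)$.
\item[(ii)] Let $\hat v_k=D^{-1}\sum_iY_{ik}^2$ and suppose $v_k=\E\hat v_k$. With
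probability at least $1-e^{-x\lambda}$, all $k$ satisfy
$v_k\le2\hat v_k+8xM^2\Lambda/D$.
\item[(iii)] Let $z\in[0,\infty)^N$ be random with $\E\sum_kz_k\le W$. Then
$\E|\chi(z)|_2\le\chi(W/N)$, and for $q>2$,
\[
\E|\chi(z)|_q\le C_qN^{-1/q}\sqrt{\lambda W/D}+M\Lambda/D .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $v_k\ge M^2/D$, apply Bernstein's inequality with $\beta=2M$ and
$t=x\lambda+\ln(W/v_k)\le x\Lambda$. The failure probability is at most
$2e^{-x\lambda}v_k/W$. If $v_k<M^2/D$, apply Bennett's inequality with $t=3x\Lambda$. A
deviation of $6xM\Lambda/D$ then has probability at most
\[
2(Dv_k/M^2)^t(e/12)^t\le2(Dv_k/M^2)e^{-x\Lambda}\le2e^{-x\lambda}v_k/W .
\]
Sum over $k$.

(ii) Only indices with $v_k>8xM^2\Lambda/D$ matter, and there are at most $DW/M^2$ of
them. For each, Chernoff's inequality gives $\Prob(\hat v_k<v_k/2)\le e^{-x\Lambda}$.

(iii) The first bound is Jensen's inequality for $\phi$. For $q>2$ we have
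$\ln(1+u)\le C_qu^{1-2/q}$, so $\phi(v)\le C_q\lambda(v+v^{2/q}W^{1-2/q})$. With
$Z=\sum_kz_k$ this gives
\[
\big|\sqrt{\phi(z)}\big|_q\le C_qN^{-1/q}\sqrt\lambda\,\big(Z^{1/2}+Z^{1/q}W^{1/2-1/q}\big).
\]
Apply Jensen's inequality again.
\end{proof}

\section{Analysis of the Algorithms}\label{app:upper}

Write $\rho=\rho(K)$ and $\ell=\ln(1/\delta)$. We have $\rho(1)\le2^{-J}<2\rho(1)$, so
$A_L\lesssim\Psi$. Also
\begin{equation}\label{eq:taulow}
\tau_l\ge K^{-s}2^{-\gamma|l-l_0|},\qquad \sum_l(1+|l-l_0|)\epsilon_l\lesssim\Psi .
\end{equation}
The error $\hat c_{l,k}-c_{l,k}(\bar f)$ is the sum of three parts: the threshold bias,
the rounding error $\bar Q_{l,k}-\bar y_{l,k}$, and the sampling error
$\bar y_{l,k}-\E\bar y_{l,k}$. The bias has modulus at most $\epsilon_l$. The sampling
error vanishes for $l\le l_1$.

\subsection{Rounding error}

If $\rho=1$, every rounding error is at most $2\epsilon_l$. Otherwise put
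$t_l=\ln(100N_l/\delta)+|l-l_0|$, so that $t_l/D\lesssim(1+|l-l_0|)\rho$. Condition on the
$y$'s and apply Lemma~\ref{lem:Q} and Bernstein's inequality. For $x\ge1$, except with
probability $2N_le^{-xt_l}$,
\begin{equation}\label{eq:round}
\max_k|\bar Q_{l,k}-\bar y_{l,k}|
\lesssim\tau_l\sqrt{\frac{xt_l}{D}}+\frac{\epsilon_l\,xt_l}{\rho D}
\lesssim x(1+|l-l_0|)\epsilon_l .
\end{equation}
At $x=1$ the exceptional probabilities sum over $l$ to less than $\delta/4$. Integrating
over $x$ shows that the expected maximum is $O((1+|l-l_0|)\epsilon_l)$.

\subsection{Sums over the sampled levels}

Suppose $J\ge1$, since otherwise there are no sampled levels. Then
$\ell=D\rho(1)\le D/2$ and $\ln(D/\delta)=D\rho(D)$. In this subsection $l=l_1+j$, and
sums run over $1\le j\le J$. Note that $\lambda_l\lesssim\ell/\omega_j$ and
$\Lambda_l=\lambda_l+\ln(1+Dp_l)$. From \eqref{eq:taulow} and $\gamma\le\sigma/2$,
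\begin{equation}\label{eq:WN}
W_l/N_l\asymp n^{-1}2^{-2\sigma l}\omega_j^{-1}
\le K^{-2s}2^{-(2\sigma-\gamma)(l-l_0)}\le\tau_l^2 .
\end{equation}

We first show that
\begin{equation}\label{eq:floor}
\sum M_l\Lambda_l/D\lesssim\Psi .
\end{equation}
We have $M_l\asymp n^{-\sigma}2^{(1-\sigma)j}\omega_j^{-1}$. If $\sigma>1$, use
$\Lambda_l\lesssim D\rho(D)/\omega_j$ and $\omega_j^{-1}\le2^{\gamma j}$. For small
$\gamma$ the sum is $O(n^{-\sigma}\rho(D))$. If $\sigma<1$, use $Dp_l\le2\ell\,2^{J-j}$,
which gives $\Lambda_l\lesssim\ell(1+J-j)$, together with
$\omega_j^{-1}\le2^{\gamma(J-j)}$. For small $\gamma$ the sum is
$O(n^{-\sigma}2^{(1-\sigma)J}\rho(1))=O(n^{-\sigma}\rho(1)^\sigma)$.

Next,
\begin{equation}\label{eq:chisum}
\sum\chi_l(\tau_l^2)\lesssim\Psi .
\end{equation}
Indeed, \eqref{eq:WN} gives
$\lambda_l+\ln(1+W_l/\tau_l^2)\lesssim(l-l_0)\ln(K/\delta)$. If $\rho<1$, it follows that
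$\chi_l(\tau_l^2)\lesssim\epsilon_l\sqrt{l-l_0}+M_l\Lambda_l/D$. If $\rho=1$, the same
bound follows from \eqref{eq:chicap}, because $\tau_l=\epsilon_l$ and
$\Lambda_l\lesssim(l-l_0)D$. Now use \eqref{eq:taulow} and \eqref{eq:floor}.

Finally,
$N_l^{-1/q}\sqrt{\lambda_lW_l/D}\lesssim
n^{-\sigma-1/q}\sqrt{\rho(1)}\,2^{(1/2-\sigma)j}\omega_j^{-1}$. For small $\gamma$ this
is dominated by a geometric sequence, which peaks at $j=1$ if $\sigma>1/2$ and at $j=J$
if $\sigma<1/2$. Hence
\begin{equation}\label{eq:qsum}
\sum N_l^{-1/q}\sqrt{\lambda_lW_l/D}\lesssim
\begin{cases}
n^{-\sigma-1/q}\sqrt{\rho(1)},&\sigma>1/2,\\
n^{-\sigma}\rho(1)^\sigma,&\sigma<1/2.
\end{cases}
\end{equation}

\subsection{Validity and error in one round}

Fix a sampled level and drop the index $l$. Lemma~\ref{lem:conf} applies to $Y_i=y_i$
with $v_k=\E\hat v_k$, because $|y_{ik}|\le M$ and $\E\|y_i\|^2\le W$. The last claim of
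Lemma~\ref{lem:Q} gives
\begin{equation}\label{eq:zeta}
\zeta_k\le4\hat v_k,\qquad \hat v_k\le\tau^2+4\zeta_k .
\end{equation}
Combine parts (i) and (ii) at $x=1$ with \eqref{eq:chicap} and \eqref{eq:zeta}. Except
with probability $5e^{-\lambda}$, all $k$ satisfy
$|\bar y_k-\E\bar y_k|\le C\chi(\tau^2+\zeta_k)$.

We have $\sum_l5e^{-\lambda_l}\le\delta/4$. So for large $C_2$, with probability at least
$1-\delta$,
\[
|\hat c_{l,k}-c_{l,k}(\bar f)|\le w_{l,k}\qquad\text{for all }l\le L\text{ and all }k .
\]
On this event, \eqref{eq:out} and Lemma~\ref{lem:rep} give $\hat f\ge\bar f$ everywhere.

For the expected error, integration of part (i) over $x$ gives
$\E|\bar y-\E\bar y|_q\lesssim|\chi(v)|_q$. By \eqref{eq:zeta},
$\chi(\tau^2+\zeta_k)\le\chi(\tau^2)+4\chi(\hat v_k)$. Using \eqref{eq:synth},
\eqref{eq:taulow}, \eqref{eq:round} and \eqref{eq:chisum}, we obtain
\[
\E\|\hat f-\bar f\|_q\lesssim
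\Psi+\sum_{l>l_1}\big(|\chi_l(v_l)|_q+\E|\chi_l(\hat v_l)|_q\big).
\]
For $q\le2$, part (iii) with \eqref{eq:WN} and \eqref{eq:chisum} bounds the sum by
$O(\Psi)$. For $q>2$, part (iii) with \eqref{eq:floor} and \eqref{eq:qsum} gives the upper
bound of Theorem~\ref{th:one}. If $\sigma<1/2$, the bound is $O(\Psi)$ even for
$q=\infty$. In that case we omit the second round.

\subsection{Validity and error in two rounds}

Let $\sigma>1/2$, fix a sampled level, and condition on the first round. The new vectors
$y_i'$ are independent and bounded by $M$. They have the same means as the $y_i$, and
$\E\|y'_i\|^2\le W$. Their average variance at $k$ satisfies
\[
v_k'\le\frac{v_k}{1+\zeta_k/\tau^2},
\]
since it is zero when $p_{l,k}=1$. In particular $\sum_kv'_k\le W$.

On the first-round event of Lemma~\ref{lem:conf}(ii), inequality \eqref{eq:zeta} gives
$v_k\le2\tau^2+8\zeta_k+8xM^2\Lambda/D$. Hence $v_k'\le8\tau^2+8xM^2\Lambda/D$, and
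\eqref{eq:chicap} yields $\chi(v'_k)\le Cx\chi(\tau^2)$. Apply part (i) to the second
round. Except with probability $5e^{-x\lambda}$, every sampling error is at most
$Cx^2\chi(\tau^2)$.

Taking $x=1$ proves validity as before. Integrating over $x$ and using \eqref{eq:round}
and \eqref{eq:chisum} gives $\E\|\hat f-\bar f\|_\infty\lesssim\Psi$.

\subsection{Samples and bits}

In the first round a client takes
$O(\sum_lp_lN_l)=O(n+n\sum_j\omega_j)=O(n)$ samples in expectation. In the second round,
\eqref{eq:zeta} and \eqref{eq:WN} give
$\E\sum_kp_{l,k}\le p_l(N_l+4W_l/\tau_l^2)\lesssim p_lN_l$. So the same bound holds.

A listed entry costs $O(\ln(2\,\mathrm{gap})+\ln(1+|Q|/\tau_l))$ bits. The gaps of the
entries at level $l$ sum to at most $2N_l$. If there are $\nu$ such entries, their gaps
therefore cost $O(\nu\ln(4N_l/\nu))=O(N_lH(\nu/N_l))$ bits. By Lemma~\ref{lem:Q} and
Jensen's inequality, the expected cost of level $l$ in either round is
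\[
O\big(N_lH(m_l/N_l)\big),\qquad
m_l=\frac{A_l^2}{p_l\tau_l^2}\lesssim\frac{K}{p_l}\,2^{-2\sigma(l-l_0)+2\gamma|l-l_0|}.
\]
For $l\le l_0$, use $H(z)\le1+\ln(1+z)$. The cost is $O(K2^{l-l_0}(1+l_0-l))$, which sums
to $O(K)$.

Now let $l>l_0$, and suppose that $l\le l_1$ or $\sigma>1/2$. We always have
$1/p_l\le2^{(1+\gamma)(l-l_0)}$. So for small $\gamma$ there is $\eta>0$ with
$m_l\lesssim K2^{-\eta(l-l_0)}$. Since $H(z)\le z(1+\ln(1+1/z))$, the cost is
$O(K2^{-\eta(l-l_0)}(l-l_0))$. This also sums to $O(K)$.

It remains to treat the sampled levels when $\sigma<1/2$. Put $T=1+l_0+J$. Nothing is
sent at level $l$ if $A_l<\epsilon_l$, and
$\epsilon_l\ge K^{-s}2^{-(J+1)/2-\gamma l}$. So only levels $l\le C_3T$ contribute, where
$C_3$ does not depend on $\gamma\le\sigma/2$. At these levels both the gap and
$|Q|/\tau_l$ are at most $2^{O(T)}$, so each listed entry costs $O(T)$ bits.

A coefficient $c$ is listed only if $|c|\ge\epsilon_l$. By Lemma~\ref{lem:Q}, the
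probability that it is listed is at most
\[
\min\{p_l,\ \rho/p_l\}\,\frac{c^2}{\epsilon_l^2}
\le\rho^{\,s}p_l^{-2\sigma}\,\frac{c^2}{\epsilon_l^2},
\]
where we took a weighted geometric mean, using $0<s<1$. Now
\[
\rho\le T\rho(1),\qquad A_l^2p_l^{-2\sigma}\lesssim n^{-2\sigma}2^{\gamma l},\qquad
\epsilon_l^2\ge n^{-2\sigma}\rho(1)^{2\sigma}2^{-2\gamma l}.
\]
So level $l$ has $O(T2^{3\gamma l}2^{-(1/2-\sigma)J})$ listed entries in expectation. The
total cost of these levels is $O(T^32^{3\gamma C_3T}2^{-(1/2-\sigma)J})$, which is $O(K)$
once $3\gamma C_3<1/2-\sigma$.

This completes the proofs of Theorem~\ref{th:main}(ii) and of the upper bound in
Theorem~\ref{th:one}.\qed

\section{Lower Bounds}\label{app:lower}

Fix an admissible protocol with worst-case $\mathcal L_q$ error $R<\infty$. Here
$\alpha>1$ is arbitrary. We may reveal all coins to the server.

\subsection{Reduction to vectors}\label{app:reduce}

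Let $\psi$ be smooth, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. For
$x\in\mathbb R^d$ put
\[
f_x(t)=c_0d^{-\sigma}\sum_{k=0}^{d-1}x_k\psi(dt-k),\qquad
\tilde x(\nu)=\sum_kx_ke^{-2\pi\mathrm i\nu k/d}.
\]
The $\nu$th Fourier coefficient of $f_x$ is
$c_0d^{-\alpha}\hat\psi(\nu/d)\tilde x(\nu)$, and
\[
|\hat\psi(\nu/d)|\le C(1+|\nu|/d)^{-\alpha}\le Cd^\alpha\max\{1,|\nu|\}^{-\alpha}.
\]
Hence, for a small constant $c_0$, we have $f_x\in\F$ whenever $x$ lies in
\[
\mathcal V_d=\{x\in\mathbb R^d:\ \max_\nu|\tilde x(\nu)|\le1\}.
\]
This set contains $0$ and the signed unit vectors $\pm e_k$.

A sample of $f_x$ can be answered by querying one coordinate of $x$. Let $u_k$ be the
mean of $\hat f/(c_0d^{-\sigma})$ over $[(k+1/4)/d,(k+3/4)/d]$. We obtain a protocol for
inputs $x_i\in\mathcal V_d$, with the same budgets, such that
\begin{equation}\label{eq:vec}
\Prob(u_k\ge\bar x_k\text{ for all }k)\ge1-\delta,\qquad
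\E|u-\bar x|_1\le\E|u-\bar x|_q\le\Delta:=Cd^\sigma R .
\end{equation}
We call the event $u_k<\bar x_k$ a \emph{violation} at $k$.

This already proves Corollary~\ref{cor:local}(ii). Take $d=2n$. At least $n$ coordinates
$k$ are never queried. For each of them, the input in which all clients hold $e_k$ cannot
be distinguished from the zero input. So on the zero input, $u_k\ge1$ with probability at
least $1-\delta$. Therefore $\Delta\ge1/4$.

\subsection{Anti-concentration}

\begin{lemma}\label{lem:anti}
There are absolute constants $c_4\in(0,1)$ and $C_4$ with the following property. Let
$\xi_1,\dots,\xi_D$ be independent $\{\pm1\}$-valued variables, at least $3D/4$ of which
satisfy $|\E\xi_i|\le1/2$. Then
\[
\Prob(\bar\xi>\E\bar\xi+x)\ge c_4e^{-C_4Dx^2}\qquad(0\le x\le1/8).
\]
\end{lemma}
\begin{proof}
Call $\xi_i$ balanced if $|\E\xi_i|\le1/2$, and let $E$ be the event in question.

Suppose $D<256$. With probability at least $4^{-D}$, every balanced variable equals $1$
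and every other variable takes its more likely value. Then
$\bar\xi-\E\bar\xi\ge3/8-1/8>x$.

Suppose $D\ge256$. Form a product law $\Prob'$ by raising the mean of each balanced
variable by $\eta=2x+4/\sqrt D\le1/2$. This raises the mean of $\bar\xi$ by at least
$x+3/\sqrt D$, so $\Prob'(E)\ge3/4$ by Chebyshev's inequality. Bounding each relative
entropy by the chi-squared divergence gives
$\mathrm{KL}(\Prob'\|\Prob)\le4D\eta^2/3$. The claim follows from
$\Prob'(E)\ln(1/\Prob(E))\le\mathrm{KL}(\Prob'\|\Prob)+\ln2$.
\end{proof}

\subsection{The first term of $\Psi$}

\begin{lemma}\label{lem:cube}
Let the rows $X_i\in\{\pm1\}^d$ be independent and uniform, with $d\ge(2/c_4)^2$. Suppose
a protocol writes at most $Dd/256$ bits in expectation, and its output $u$ dominates
$\bar X$ in every coordinate with probability at least $1-\delta$. Then
$\Delta':=\E|u-\bar X|_1\ge c\sqrt{\rho(d)}$.
\end{lemma}
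\begin{proof}
Let $\mathcal G_k$ be generated by the coins, the final board, and the columns of $X$
before column $k$. For fixed coins, the inputs that produce a given board form a product
set. So the rows are independent given $\mathcal G_k$. Put
$m_{ik}=\E[X_{ik}\mid\mathcal G_k]$.

By the chain rule, the entropy deficits of the $X_{ik}$ given $\mathcal G_k$ sum to the
mutual information between $X$ and the board, given the coins. This is at most the
expected length of the board. Pinsker's inequality therefore gives
$\E\sum_{i,k}m_{ik}^2\le Dd/128$. Since $u$ is $\mathcal G_k$-measurable, we also have
$\E|u_k-\bar m_k|\le\E|u_k-\bar X_k|$.

Consider three $\mathcal G_k$-measurable events:
\begin{enumerate}
\item there is no violation before column $k$;
\item $u_k\le\bar m_k+8\Delta'$;
\item $\sum_im_{ik}^2\le D/16$.
\end{enumerate}
Averaged over $k$, their failure probabilities are at most $\delta$, $1/8$ and $1/8$,
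where the last two bounds are Markov's inequality. So all three hold with average
probability at least $1/2$. The third implies that $|m_{ik}|\le1/2$ for at least $3D/4$
clients.

If $\Delta'>1/64$ we are done. Otherwise apply Lemma~\ref{lem:anti} conditionally on
$\mathcal G_k$. The events that the first violation occurs at $k$ are disjoint, so
\[
\delta\ge\frac d2\,c_4e^{-64C_4D\Delta'^2}\ge\sqrt d\,e^{-64C_4D\Delta'^2}.
\]
Taking logarithms proves the lemma.
\end{proof}

A sign vector need not have a flat spectrum, so it cannot simply be scaled by $d^{-1/2}$
into $\mathcal V_d$. A short preliminary message removes this obstacle.

Fix a large absolute constant $G$. The \emph{label} of $X\in\{\pm1\}^d$ is the vector in
$\mathbb Z^{2d}$ obtained by truncating toward zero the real and imaginary parts of
$\tilde X(\nu)/(G\sqrt d)$, for $0\le\nu<d$. By Parseval's identity, the sum of the
squared entries of a label is at most $d/G^2$. The entries are integers, so the sum of
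their moduli has the same bound. The number of labels is therefore at most
\[
G^{d/G^2}\Big(\sum_{m\in\mathbb Z}G^{-|m|}\Big)^{2d}
=G^{d/G^2}\Big(\frac{G+1}{G-1}\Big)^{2d}\le2^{d/1024}
\]
for large $G$. Fix a representative sign vector for each label. If $X^0$ represents the
label of $X$, then $(X-X^0)/(3G\sqrt d)\in\mathcal V_d$.

We now build a protocol for uniform sign vectors. Each client writes its label. The
clients then run the protocol of \eqref{eq:vec} on $x_i=(X_i-X_i^0)/(3G\sqrt d)$, and the
server outputs $\bar X^0+3G\sqrt d\,u$. The second stage can be carried out in two ways.
\begin{itemize}
\item The clients write the original messages, using at most $DB$ bits in expectation.
\item A client writes $X_{ik}$ whenever it would query coordinate $k$. Since the coins
are public, everyone can then simulate the original protocol. This uses at most $Dn$ bits
in expectation.
\end{itemize}
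Let $K'$ be either $B$ or $n$, and let $d$ be a sufficiently large absolute integer
multiple of $K'$. The expected length is at most $D(d/1024+1+K')\le Dd/256$.
Lemma~\ref{lem:cube} gives $\sqrt d\,\Delta\gtrsim\sqrt{\rho(d)}\ge\sqrt{\rho(K')}$, that
is,
\begin{equation}\label{eq:first}
R\gtrsim (K')^{-s}\sqrt{\rho(K')}\qquad\text{for }K'\in\{B,n\}.
\end{equation}

\subsection{The second and third terms of $\Psi$}

\begin{lemma}\label{lem:hide}
Let $1\le g\le D$ and $d$ be integers, and put $m=\lfloor D/g\rfloor$. If
\[
d\ge64\max\{n,\ m,\ gn/\ln(m/\delta)\},
\]
then $R\gtrsim d^{-\sigma}g/D$.
\end{lemma}
\begin{proof}
Suppose that $\Delta\le g/(32D)$ in \eqref{eq:vec}. Form $m$ groups of $g$ clients, and
give the zero vector to the remaining clients. Draw independently a fair bit $\theta_j$
and a uniform coordinate $T_j$ for each group, and a fair bit $\eta_i$ for each client.
Client $i$ in group $j$ receives $\theta_j\eta_ie_{T_j}$. Define
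\[
V_j=\Big\{\theta_j\sum_{i\in\text{group }j}\eta_i\ge g/4\ \text{ and }\
u_{T_j}<g/(4D)\Big\}.
\]
This event implies a violation. Let $E_j$ be the event that $V_j$ occurs and no other
$V_{j'}$ does. The $E_j$ are disjoint, so $\delta\ge\sum_j\Prob(E_j)$.

Fix $j$. The \emph{reference run} uses the same coins and data, except that group $j$
receives zero vectors. It is independent of $\theta_j$, of $T_j$, and of the bits
$\eta_i$ in group $j$. Let $I_j$ be the set of clients in group $j$ that query $T_j$ in
this run. Consider three properties of the reference run.
\begin{enumerate}
\item It has no violation. This fails with probability at most $\delta$.
\item Its output has $u_{T_j}<g/(4D)$. Since $\E|u|_1\le\Delta+mg/(Dd)$, this fails with
probability at most $4D\Delta/g+4m/d\le1/4$.
\item $|I_j|\le16gn/d$. The reference run has the law of the actual run given
$\theta_j=0$, an event of probability $1/2$. So $\E|I_j|$ is at most $2/d$ times the
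expected number of queries of group $j$ in the actual run. Thus
$\sum_j\E|I_j|\le2Dn/d\le4mgn/d$. Averaged over $j$, this property fails with probability
at most $1/4$.
\end{enumerate}
All three hold with average probability at least $1/4$. When they hold, $|I_j|\le g/2$.

Condition on such a reference run and on $T_j$. With probability at least
$\frac14\,2^{-16gn/d}$, we have $\theta_j=1$, all bits $\eta_i$ with $i\in I_j$ are zero,
and at least half of the other bits in the group are one. In that case every query
receives the same answer as in the reference run, so the two runs coincide. Property 2
shows that $V_j$ occurs, and property 1 excludes every other $V_{j'}$. Hence
\[
\delta\ge\frac m{16}\,2^{-16gn/d}.
\]
This is impossible for $\delta=0$. For $0<\delta\le1/100$ it contradicts
\[
16gn/d\le\tfrac14\ln(m/\delta)<\log_2\big(m/(16\delta)\big).
\]
So $\Delta>g/(32D)$.
\end{proof}

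First take $g=D$ and $d=\lceil64n/\rho(1)\rceil$. The lemma gives
$R\gtrsim n^{-\sigma}\rho(1)^\sigma$.

Next take $g=\lceil D\rho(D)\rceil$. Since $D\le2mg$,
\[
g\le1+\ln(D/\delta)\le1+\ln(2g)+\ln(m/\delta),
\]
and so $g\le C\ln(m/\delta)$. If $D\le ng$, then $m\le n$. The lemma applies with $d$ a
constant multiple of $n$, and gives $R\gtrsim n^{-\sigma}\rho(D)$.

If $D>ng$, put $z=D/n$. Then $g<D$, so $z>g\ge\ln(D/\delta)\ge\ln(n/\delta)$. Using
$\ln^2z\le z$,
\[
n\rho(D)^2=\frac{\big(\ln(n/\delta)+\ln z\big)^2}{zD}
\le\frac{2\ln(n/\delta)+2}{D}\le4\rho(n).
\]
Thus $n^{-\sigma}\rho(D)\le2n^{-s}\sqrt{\rho(n)}\lesssim R$ by \eqref{eq:first}. All three
terms of $\Psi$ are now bounded by a multiple of $R$, which proves
Theorem~\ref{th:main}(i).\qed

\subsection{The additional term for one round}

Suppose the protocol has one round. Take $d=16n$. Draw a uniform coordinate $T$ and
independent fair signs $\xi_i$, and give client $i$ the vector $\xi_ie_T$. Put
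$\Delta'=\E|u_T-\bar\xi|$, so that $\Delta'\le d^{1/q}\Delta$.

Let $I$ be the set of clients that would query $T$ on the zero input with the same coins.
Then $\E|I|\le Dn/d=D/16$, so $|I|\le D/4$ with probability at least $3/4$. There is no
feedback, so a client outside $I$ behaves exactly as on the zero input. Hence $u$ is
measurable with respect to the $\sigma$-field $\mathcal G$ generated by the coins, $T$
and $(\xi_i)_{i\in I}$. Given $\mathcal G$, the other signs are independent and fair.

By symmetry and Khintchine's inequality, $\Delta'\ge cD^{-1/2}$. By the Jensen and Markov
inequalities, with probability at least $1/2$ we have both $|I|\le D/4$ and
$u_T\le\E[\bar\xi\mid\mathcal G]+8\Delta'$. Lemma~\ref{lem:anti} shows that either
$\Delta'>1/64$, or
\[
\delta\ge\tfrac12c_4e^{-64C_4D\Delta'^2}.
\]
In the second case $\ln(1/\delta)\le C+CD\Delta'^2\lesssim D\Delta'^2$. In both cases
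$\Delta'\gtrsim\sqrt{\rho(1)}$, and so $R\gtrsim n^{-\sigma-1/q}\sqrt{\rho(1)}$. Together
with Theorem~\ref{th:main}(i), this proves the lower bound in Theorem~\ref{th:one}.\qed

\end{document}
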